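\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Q}{\mathcal Q}
\newcommand{\Ls}{\mathcal L}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{frontmatter}
\title{Second order optimal designs for estimating the product of means with cost in the exponential family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The product of the means of $n$ exponential family populations is to be estimated with conjugate priors, squared error loss and sampling costs of order $c$. A two stage design is known to come within $o(c^{1/2})$ of the first order bound on the Bayes risk. We find the second term of the minimal risk over all sequential designs, with its constant, and a design attaining it. This term has order $c$ if the means cannot vanish and $c\log^2(1/c)$ if they can. In the latter case the best two stage design loses an explicit multiple of $c^{5/6}\log^{n/3}(1/c)$, and the best design with $K\ge3$ stages loses $c^{1-1/(4^{K-1}-2)+o(1)}$. No fixed number of stages is then second order optimal.
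\end{abstract}
\end{frontmatter}

\section{Introduction}

Consider $n\ge2$ independent populations from a one parameter exponential family, an observation from the $i$-th one costing $c_i$. A design $P$ chooses the sample sizes $m_i$ sequentially. Its risk $R(P)$ is the Bayes squared error in estimating the product of the means, plus $E\sum c_im_i$. \cite{btt12} gave a two stage design which is first order optimal as the costs tend to zero. Their theorem has no rate, does not select the size of the first stage, and leaves open what more stages would gain. We take up these three questions.

For one population, the second order theory with cost goes back to \cite{by} and \cite{w81}. \cite{wh} obtained a second order efficient three stage design for a difference of normal means with ethical costs. With a fixed total sample size, \cite{r90} treated the product of two normal means to first order, \cite{rt} gave a second order lower bound for a difference of means, and \cite{hs} computed optimal few stage designs for Bernoulli populations. The closest second order work on products is that of \cite{song}, on efficient sequential allocation with conjugate priors, and of \cite{btt15}, whose three stage design is nearly second order optimal at fixed positive Bernoulli proportions. Case (A) below is a counterpart of these results, with unequal costs and optional stopping. Our main contribution is case (B), where the means may vanish and the regular second order coefficient is infinite. Vanishing factors also appear, under a fixed confidence criterion, in \cite{sk}.

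The observations from population $i$ have density proportional to $e^{\theta_ix-\psi(\theta_i)}$, where $\theta_i$ lies in the natural parameter space $\Omega$, assumed open. The $\theta_i$ are independent, with prior densities proportional to $e^{r_i(y_{i0}\theta_i-\psi(\theta_i))}$, $r_i>0$, $y_{i0}\in\psi'(\Omega)$. Let $\mu=\psi'$, $\sigma=\sqrt{\psi''}$ and $g=\sigma'/\sigma$. The skewness is $\gamma=2g/\sigma$ and the coefficient of variation is $\kappa=\sigma/|\mu|$. A subscript $i$ means evaluation at $\theta_i$, and the estimand is $\theta=\prod\mu_i$. Throughout, $c=\sum c_i\to0$, $c_i/c\to\lambda_i\in(0,1)$, and for some finite $p,q>2$,
\begin{equation}\label{cond}
E|g_i|^p<\infty,\qquad E\sigma_i^{-q}<\infty,\qquad 1/p+1/q<1/2 .
\end{equation}
This implies the moment condition of \cite{btt12}, and is equivalent to it for the normal, gamma and hyperbolic secant families. Put
\[
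V_i=\sigma_i^2\prod_{j\ne i}\mu_j^2,\qquad \Reg(P)=R(P)-2\sum_i\sqrt{c_i}\,E\sqrt{V_i}.
\]
First order optimality means that the regret $\Reg(P)$ is $o(\sqrt c)$. There are two cases.

\begin{description}
\item[(A)] $0\notin\psi'(\Omega)$. We set
\[
B_A=\sum_i\lambda_i\Big(\frac{E\gamma_i^2}{4}-r_i\Big)+\sum_{i<j}\sqrt{\lambda_i\lambda_j}\,E\kappa_i\,E\kappa_j .
\]
For Bernoulli and Poisson populations, (\ref{cond}) holds exactly when $B_A<\infty$.
\item[(B)] $0\in\psi'(\Omega)$. This includes the normal family, and every family with $\Omega$ bounded, as it is in \cite{btt12}. Let $\sigma_0^2$ be the variance at mean zero and $f_i$ the prior density of $\mu_i$ at zero. We set
\[
B_B=\frac23\,\sigma_0^2\sum_{i<j}\sqrt{\lambda_i\lambda_j}\,f_if_j .
\]
\end{description}
We write $T=c^{-1/2}$, $L=\log T$ and $m_0=\lceil L^{3/2}\rceil$. Sections 3 and 4 show that the minimal regret is $(B_A+o(1))c$ in case (A) and $(B_B+o(1))cL^2$ in case (B). Sections 5 and 6 treat each fixed number of stages in case (B). Constants $C$ do not depend on $c$ or on the design, and $\lesssim$ means $\le$ up to a factor $CL^C$.

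\section{The Bayes risk}

Let $\F$ be generated by the data at a stopping time, and put $t_i=m_i+r_i$ and $y_i=(r_iy_{i0}+\sum_{j\le m_i}X_{ij})/t_i$. Given $\F$, the $\theta_i$ are independent with densities proportional to $e^{t_i(y_i\theta_i-\psi(\theta_i))}$. These vanish at the ends of $\Omega$, and integration by parts gives \citep{dy,btt12}
\[
E[\mu_i|\F]=y_i,\qquad \Var[\mu_i|\F]=S_i/t_i,\qquad S_i:=E[\sigma_i^2|\F].
\]
We shall use the notation
\begin{gather*}
a_i=\sqrt{y_i^2+S_i/t_i},\quad A=\prod_ia_i^2,\quad h_i=\frac{\sqrt{S_i}}{a_i},\quad x_i=\frac{h_i^2}{t_i}\le1,\quad w_i=h_i\sqrt{\frac{c_i}A},\\
U_i=E[V_i|\F]=Ah_i^2,\qquad N_i=\sqrt{V_i/c_i},\qquad \hat N_i=\sqrt{U_i/c_i},\\
e_i=E[\sigma_i|\F]/\sqrt{S_i}\le1,\qquad b_i=E[\,|\mu_i|\,|\F]/a_i\in[\sqrt{1-x_i},1].
\end{gather*}
The Bayes estimator $\prod y_i$ has posterior risk $A\{1-\prod(1-x_i)\}$. Hence, exactly,
\begin{equation}\label{risk}
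\Reg(P)=ED-\sum_ic_ir_i,\qquad D=E[\Ls|\F]-AH,\qquad \Ls=\sum_ic_i\frac{(t_i-N_i)^2}{t_i},
\end{equation}
where $H=\sum x_i-1+\prod(1-x_i)$. Now $H=E(Z-1)_+$ when $Z$ is a sum of independent Bernoulli$(x_i)$ variables. So $H$ is at most $\sum_{i<j}x_ix_j$, at least each $x_ix_j$ with $i\ne j$, and at least $\prod_l(1-x_l)\sum_{i<j}x_ix_j$. With $q_i=(x_i-w_i)^2/x_i$ we also have
\begin{align}
D/A&=\sum_iq_i+2\sum_iw_i\Big(1-e_i\prod_{j\ne i}b_j\Big)-H\label{D1}\\
&\ge\max_ix_i+\sum_i\big(w_i^2/x_i-2w_i\big).\label{D2}
\end{align}

We next collect some estimates for one population, whose index we omit. All its observations may be generated in advance. Then $y,S,a,h$ are defined for every $m$, and these processes are independent across populations. A star denotes the supremum over $m\ge m_1$, where $m_1$ is a large fixed integer.

The inequality of \cite{bl} states that $\Var f\le E[f'^2/\phi'']$ under a density $e^{-\phi}$ with $\phi''>0$. Apply it to the $(r/2)$-th powers of the truncated positive and negative parts of $f-\operatorname{med}f$. These vanish with probability at least $1/2$, so their second moments are at most twice their variances. H\"older's inequality then gives, in posterior norms,
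\begin{equation}\label{BL}
\|f-E[f|\F]\|_r\le C_r\,t^{-1/2}\|f'/\sigma\|_r,\qquad r\ge2,
\end{equation}
and shows that $f\in L^r$ when the right side is finite. Taking $f=\sigma$ and then $f=\mu$ under the prior, we get $\sigma,\mu\in L^p$. Fix $p_0\in(2,p)$ and let $\Gamma=E[|g|^{p_0}|\F]^{1/p_0}/\sqrt S$. By the inequalities of Jensen and Doob,
\[
W:=\prod_l(1+\sqrt{S_l^*}+a_l^*)\in L^p,\qquad (S^{-1/2})^*\in L^q,\qquad \Gamma^*\in L^{pq/(p+q)}\subset L^2 .
\]
For $y$ in a compact subset of $\psi'(\Omega)$, concavity makes the ratio of posterior to prior exponentially small in $t$ outside any neighbourhood of the mode. So Laplace's method applies uniformly in such $y$. As $t\to\infty$, $S$ tends to the variance at mean $y$, $E[\sigma^p|\F]$ stays bounded, and $\sqrt{t/S}\,(\mu-y)$ is asymptotically standard normal. In case (B) we fix $y_*\in(0,1)$ with $[-y_*,y_*]\subset\psi'(\Omega)$.

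Given $\eta\in(0,1)$, say that a sequence $z$ \emph{drops} at $m$ if $z(m')\le(1-\eta)z(m)$ for some $m'>m$. Let $M$ be the supremum of $t$ over the $m\ge m_1$ at which $\sqrt S$ drops. For $R\ge1$, let $B(R)$ be the supremum of $t/h$ over the $m\ge m_1$ at which $a$ drops and $x\le1/R$. Empty suprema are zero.

\begin{lem}\label{one}
(i) $E[g\sigma|\F]^2/S^2\le t(1-e^2)\le\Gamma^2$, and $EM<\infty$.

(ii) In case (A), $h\le2\Gamma+1$ and $EB(1)<\infty$.

(iii) In case (B), for $u>0$ and $R\ge1$, $\Pr(h^*>u)\le C/u$ and
\[
\Pr\Big(h^*>u,\ |\mu|>\frac Ru\Big)\le\frac C{R^2u}+\frac C{u^2},\qquad
\Pr(B(R)>u)\le\frac{CR^{1-p_0/2}}u+\frac C{u^2}.
\]
\end{lem}

\begin{proof}
We have $1-e^2=\Var[\sigma|\F]/S$, so the upper bound in (i) is the Brascamp--Lieb inequality. Integration by parts, after truncating $\sigma$, gives $\operatorname{Cov}(\sigma,\mu|\F)=E[g\sigma|\F]/t$. The Cauchy--Schwarz inequality gives the lower bound.

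In case (A) the observations have one sign. Given the parameter, $(EX^2)^2\le EX\,EX^3$, which reads $\sigma^2\le2g\mu+\mu^2$. Posterior expectation gives $h^2\le2\Gamma h+1$, so $h\le2\Gamma+1$.

In case (B), $S\le C$ when $|y|\le y_*$. So $h>u$ implies either $S^*>u^2y_*^2$, which has probability at most $C/u^2$, or $a\le v:=C/u$. At the first time that $a\le v$, Markov's inequality gives $\Pr(|\mu|\le2v|\F)\ge3/4$ and $\Pr(|\mu|>R/u|\F)\le C/R^2$. This time is therefore finite with probability at most $\frac43\Pr(|\mu|\le2v)\le C/u$. Both bounds on $h^*$ follow.

For the drops, let $Z$ be $\sigma$ or $|\mu|$, let $z(m)=E[Z^2|\F_m]^{1/2}$, and let $\nu$ be a stopping time. A drop at or after $\nu$ forces $|z(m)-z(\nu)|\ge\eta z(\nu)/2$ for some $m\ge\nu$. Also $|z(m)-z(\nu)|^{p_0}\le E[|Z-z(\nu)|^{p_0}|\F_m]$. By the maximal inequality, the conditional probability of such a drop is at most $C\|Z/z(\nu)-1\|_{p_0}^{p_0}$. By (\ref{BL}),
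\begin{equation}\label{rel}
\|\sigma/\sqrt S-1\|_{p_0}\le\frac{C\Gamma}{\sqrt t},\qquad
\big\||\mu|/a-1\big\|_{p_0}\le\frac{C\|\sigma\|_{p_0}}{a\sqrt t}\le C\Big(\sqrt x+\frac{h\Gamma}t\Big).
\end{equation}
Take for $\nu$ the first $m\ge m_1$ with $t>u$, or with $t/h>u$ and $x\le1/R$, respectively. We obtain
\begin{align*}
\Pr(M>u)&\le CE\min(1,\Gamma^{*2}/u)^{p_0/2},\\
\Pr(B(R)>u)&\le CE\min(1/R,h^*/u)^{p_0/2}+CE\min(1,\Gamma^*/u)^{p_0}.
\end{align*}
As $p_0>2$, integration in $u$ gives $EM<\infty$ and, in case (A), $EB(1)<\infty$. In case (B), insert $\Pr(h^*>u)\le C/u$ and $\Gamma^*\in L^2$.
\end{proof}

In case (B) we may and do assume that every design takes at least $m_0$ observations from each population. Adding them to the last stage raises the risk by at most $cm_0=o(cL^2)$. Given a compact interval $J\subset\psi'(\Omega)$, let $\pi_J$ be the projection onto $J$, and let
\[
\G=\big\{|\pi_Jy_i-\pi_J\mu_i|\le(\log(t_iT))^{2/3}t_i^{-1/2}\text{ for all }i\text{ and all }m_i\ge m_0\big\}.
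\]
Use Chernoff's bound for $\mu_i\in J$ and stochastic monotonicity for $\mu_i\notin J$. Uniformly in the parameters, $\G$ then fails with probability smaller than any power of $1/T$. Whenever the means are confined to a compact set, we take $J$ to contain that set in its interior. Then, uniformly on $\G$, for $m_i\ge m_0$ and $|\mu_i|\ge T^{-2}$,
\begin{equation}\label{good}
\begin{gathered}
S_i\sim\sigma_i^2,\qquad L^{-1}\le a_i/\max(|\mu_i|,t_i^{-1/2})\le L,\\
a_i\sim|\mu_i|\quad\text{if }t_i\mu_i^2\ge L^2\text{ or if }\mu_i\text{ is bounded away from }0 .
\end{gathered}
\end{equation}

The factor $L^2$ comes from pairs of small means, with exponents in the quadrilateral
\[
\Q=\{(\alpha,\beta):\alpha>0,\ \beta>0,\ 2\alpha+\beta<1,\ \alpha+2\beta<1\},
\]
which has area $1/6$. Integration over nearly degenerate parameters also produces a squared logarithm in the bandit problem of \cite{lai}.

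\begin{lem}\label{log}
In case (B), let $i\ne j$ and $0\le Y\le C\min(h_i^*h_j^*,TW)$. Then $EY=O(L^2)$. Suppose also that, for some $\chi\ge0$,
\[
|\mu_i\mu_j|\,Y\le\chi\,1_\Q(\alpha,\beta)+o(1)\quad\text{on }\G
\]
whenever $|\mu_i|=T^{-\alpha}$ and $|\mu_j|=T^{-\beta}$, with $(\alpha,\beta)\in(0,2)^2\setminus\partial\Q$ fixed and the other means fixed and nonzero. Then $EY\le(\frac23\chi f_if_j+o(1))L^2$.
\end{lem}

\begin{proof}
The event $\max(h_i^*,h_j^*)>T^2$ has probability $O(T^{-2})$, so it contributes $O(1)$ by the Cauchy--Schwarz inequality. Put $\bar h=h^*1\{h^*\le T^2\}$. Lemma \ref{one} gives $E\bar h=O(L)$, and independence gives the first claim.

Summing Lemma \ref{one}(iii) over dyadic $u$ gives $E[\bar h;h^*|\mu|>R]\le CL/R^2+C$. Moreover $E[\bar h;|\mu|<T^{-2}]\le C$, and $\bar h\le R/y_*$ if $h^*|\mu|\le R$ and $|\mu|>y_*$. So, up to an error $CL^2/R^2+O(RL)$, we may restrict $EY$ to the event where $T^{-2}\le|\mu_i|,|\mu_j|\le y_*$ and $|\mu_i\mu_j|Y\le CR^2$. For each of the four choices of signs, substitute $d\mu_i\,d\mu_j=L^2|\mu_i\mu_j|\,d\alpha\,d\beta$ and use bounded convergence. Then let $R\to\infty$.
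\end{proof}

\section{Lower bounds for the scaled regret}

Since $D$ can be negative, we begin with a pointwise bound.

\begin{lem}\label{pt}
If $0<\delta\le1/n$ and $\max w_l\le\delta/(4n)$, then
\[
D\ge\min\{(1-n\delta)E[\Ls|\F],\ \delta A/2\}-4A\sum_{i<j}w_iw_j .
\]
In all cases, $D\ge-Cc\sum_{i<j}Y_{ij}$, where $Y_{ij}=h_ih_j1\{\max w_l\le2n\}$. In case (B), $Y_{ij}\le C\min(h_i^*h_j^*,TW)$.
\end{lem}

\begin{proof}
If $\max x_l>\delta$, then (\ref{D2}) gives $D\ge\delta A/2$. Otherwise $x_l\le q_l+2w_l$ gives
\[
x_ix_j\le x_jq_i+2w_i(q_j+2w_j)\le\delta(q_i+q_j)+4w_iw_j .
\]
Since $A\sum q_l\le E[\Ls|\F]$, the first claim follows from (\ref{risk}).

Next, $Aw_iw_j=\sqrt{c_ic_j}\,h_ih_j$. Say $w_1=\max w_l$. If $w_1\le1/(4n^2)$, use the first claim with $\delta=1/n$. If $w_1>2n$, then (\ref{D2}) gives $D/A\ge w_1^2-2nw_1>0$. In between, $x_1+w_1^2/x_1\ge2w_1$ gives $D/A\ge-2\sum_{l>1}w_l\ge-8n^2\sum_{l>1}w_1w_l$. Finally, $w_j\le2n$ implies $h_ih_j\le2n\sqrt{U_i/c_j}\le CTW$.
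\end{proof}

\begin{thm}\label{low}
For any family of designs, $\liminf\Reg(P)/c\ge B_A$ in case (A), and $\liminf\Reg(P)/(cL^2)\ge B_B$ in case (B).
\end{thm}

\begin{proof}
\emph{Case (A).} Here $E[|\mu_j|\,|\F]=|y_j|$. Put $\tilde N_i=\sqrt{S_i/c_i}\prod_{j\ne i}|y_j|$. Expanding the posterior risk $\prod(y_i^2+S_i/t_i)-\prod y_i^2$, we get
\[
D\ge\sum_ic_i\frac{(t_i-\tilde N_i)^2}{t_i}+2\sum_ic_i\tilde N_i(1-e_i)+\sum_{i<j}\frac{S_iS_j}{t_it_j}\prod_{l\ne i,j}y_l^2 ,
\]
and all the terms are nonnegative. We may pass to a sequence along which $ED=O(c)$. The martingales $S_i$ and $|y_j|$ are positive with positive limits, so $\tilde N_i\to\infty$. The first sum then forces $t_i/\tilde N_i\to1$ in probability. Hence $t_i\to\infty$ and $t_i/N_i\to1$ in probability, and Lemma \ref{one}(i) gives $2t_i(1-e_i)\to\gamma_i^2/4$. The last two sums, divided by $c$, therefore tend in probability to $\sum\lambda_i\gamma_i^2/4+\sum_{i<j}\sqrt{\lambda_i\lambda_j}\kappa_i\kappa_j$. Fatou's lemma and (\ref{risk}) conclude.

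\emph{Case (B).} Let $E_{ij}$ be the event that $|\mu_i|=T^{-\alpha}$ and $|\mu_j|=T^{-\beta}$ with $(\alpha,\beta)$ in a fixed compact subset of $\Q$, while the other means lie in a fixed compact subset of $\psi'(\Omega)\setminus\{0\}$. For small $c$ the $E_{ij}$, $i<j$, are disjoint. We claim that
\begin{equation}\label{inside}
D\ge(1-o(1))\sqrt{c_ic_j}\,\sigma_0^2/|\mu_i\mu_j|\quad\text{on }E_{ij}\cap\G .
\end{equation}
On this event $T|\theta|\min|\mu_l|\ge T^{4\epsilon}$ for some $\epsilon>0$, so $\max w_l\le T^{-3\epsilon}$ by (\ref{good}). If $\max x_l>T^{-\epsilon}$, then (\ref{D2}) gives $D\ge\theta^2T^{-2\epsilon}$. This suffices, as $c/|\mu_i\mu_j|\le\theta^2T^{-8\epsilon}$.

Otherwise $t_la_l^2\ge S_lT^\epsilon$, and (\ref{good}) gives $a_l\sim|\mu_l|$ for all $l$. Since
\[
E[|\mu_l|\,|\F]-|y_l|\le2E[|\mu_l-y_l|^p|\F]/|y_l|^{p-1}=a_l\,O(x_l^{p/2}),
\]
we have $b_l\le1-(\frac12-o(1))x_l$. By (\ref{D1}),
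\[
D/A\ge\sum_lq_l+\sum_{k<l}\{(1-o(1))(w_kx_l+w_lx_k)-x_kx_l\}.
\]
Now $w_kx_l+w_lx_k-x_kx_l=w_kw_l-(x_k-w_k)(x_l-w_l)$. The last product is at most $T^{-\epsilon}(q_k+q_l)$, and $w_kx_l\le w_kq_l+2w_kw_l$. Thus $D\ge(1-o(1))Aw_iw_j$, which is (\ref{inside}).

Integrating (\ref{inside}) and enlarging the compact sets gives $\liminf ED_+/(cL^2)\ge B_B$. To show $ED_-=o(cL^2)$, apply Lemma \ref{log} with $\chi=0$ to $Y=Y_{ij}1\{D<0\}$. For $(\alpha,\beta)\in\Q$, $Y=0$ on $\G$ by (\ref{inside}). Outside $\overline\Q$ we have $T|\mu_i\mu_j|\min(|\mu_i|,|\mu_j|)\le T^{-\epsilon}$ for some $\epsilon>0$, while $Y>0$ implies $Ta_ia_j\min(a_i,a_j)\ge1/C$. One of $a_i/|\mu_i|$ and $a_j/|\mu_j|$ then exceeds $T^{\epsilon/4}$, and the other is at least $1/L$. Hence $|\mu_i\mu_j|Y\to0$.
\end{proof}

For designs with few stages we need a bound in terms of the true parameters.

\begin{thm}\label{true}
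In case (B), fix $\epsilon>0$ and a compact subset of $\psi'(\Omega)$. Let $\Theta$ be the event that all the means lie in this set and $T|\theta|\min|\mu_l|\ge T^\epsilon$. Uniformly over designs with all $m_i\ge m_0$,
\[
\Reg(P)\ge(1-n/L)\,E[\min\{\Ls,\theta^2/(2L)\};\Theta]-O(cL^2).
\]
\end{thm}

\begin{proof}
Use Lemma \ref{pt} with $\delta=1/L$. The error terms have expectation $O(cL^2)$ by Lemma \ref{log}. As $A=E[\theta^2|\F]$, the minimum in Lemma \ref{pt} is at least $(1-n/L)E[\min\{\Ls,\theta^2/(2L)\}|\F]$. The event $\max w_l\le\delta/(4n)$ belongs to $\F$, and it contains $\Theta\cap\G$ by (\ref{good}). The contribution of $\Theta\setminus\G$ is negligible.
\end{proof}

\section{Second order optimal design}

Put $\tilde t_i=\sqrt{t_i(t_i+1)}$. The following design $P^*$ extends the myopic rule of \cite{by} to several populations.

\begin{description}
\item[Start] Take $m_0$ observations from each population.
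\item[Step] Stop if $\tilde t_i\ge\hat N_i$ for all $i$. Otherwise take one observation from a population minimizing $\tilde t_i/\hat N_i$, and repeat.
\end{description}

\begin{thm}\label{seq}
The design $P^*$ attains the bounds of Theorem \ref{low}. Thus, over all sequential designs,
\[
\inf_PR(P)=2\sum_i\sqrt{c_i}\,E\sqrt{V_i}+
\begin{cases}(B_A+o(1))\,c&\text{in case (A)},\\ (\frac14B_B+o(1))\,c\log^2(1/c)&\text{in case (B)}.\end{cases}
\]
\end{thm}

\begin{proof}
The design stops, because $\hat N_i\le CTW$ at all times. We bound the two parts of $D$ in (\ref{risk}) separately.

\emph{Step 1: reduction to an earlier time.} Let $\Phi_i$ be the minimum of $\hat N_i^2/t+t$ over $t\in\{t_i,t_i+1,\dots\}$. Population $i$ is sampled only when the minimizer exceeds $t_i$, and $\hat N_i^2$ is a martingale. So $\Phi_i$ is a nonnegative supermartingale, and at termination it equals $\hat N_i^2/t_i+t_i$.

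Fix $\eta\in(0,1/2)$ and put $\chi_\eta=1/(1-2\eta)$. Let $\tau$ be the first time, from the end of the start onwards, at which $\tilde t_l\ge(1-\eta)\hat N_l$ for all $l$. By optional stopping, the terminal loss satisfies
\begin{equation}\label{stop}
E\Ls\le\sum_ic_iE\Big[2\hat N_i(1-e_i)+\sum_{j\ne i}Z_{ij}+O_i\Big]+\frac c{m_0},
\end{equation}
where $Z_{ij}=2\hat N_i(1-\sqrt{1-x_j})$, $O_i=t_i1\{t_i>\hat N_i\}$, and the right side is evaluated at $\tau$. At that time, for small $c$,
\begin{equation}\label{terms}
2\hat N_i(1-e_i)\le\frac{2\chi_\eta\Gamma_i^2}{1+e_i},\qquad
Z_{ij}\le\sqrt{\frac{c_j}{c_i}}\;\frac{2\chi_\eta h_ih_j}{1+\sqrt{1-x_j}} .
\end{equation}
Suppose population $i$ is sampled between the start and $\tau$, and let primes denote values just before its last such draw. Then $t_i\le(1-\eta/2)\hat N_i'$. The selection rule also gives $t_i\le Ch_i't_j'/h_j'$ for every $j$. If $O_i>0$, one of the $n$ factors of $\hat N_i$ drops at the primed time, with $\eta/(2n)$ in place of $\eta$. So $O_i>0$ implies one of the following:
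\begin{enumerate}
\item[(a)] $t_i=m_0+r_i$;
\item[(b)] $t_i\le M_i+1$;
\item[(c)] for some $j\ne i$, $a_j$ drops at the primed time and $t_i\le Ch_i't_j'/h_j'=Ch_i'h_j'/x_j'$.
\end{enumerate}

\emph{Step 2: case (A).} Since $1/a_j=h_j/\sqrt{S_j}$, independence gives $E[1/\hat N_i]\le C/T$. So (a) contributes $O(m_0^2/T)$ to $EO_i$. In (b) and (c), $t_i$ is bounded by the fixed integrable variable $M_i+1+Ch_i^*\sum_{j\ne i}B_j(1)$. As $t_i\ge m_0\to\infty$, it follows that $EO_i\to0$. Also $\Gamma_i\to|\gamma_i|/2$, $h_i\to\kappa_i$, $e_i\to1$ and $x_i\to0$. Apply dominated convergence in (\ref{terms}) and let $\eta\to0$. This yields
\[
\limsup E\Ls/c\le\sum_i\lambda_iE\gamma_i^2/4+2\sum_{i<j}\sqrt{\lambda_i\lambda_j}E\kappa_iE\kappa_j .
\]
In particular the terminal sizes satisfy $t_i/N_i\to1$ in probability. Fatou's lemma then gives $\liminf E[AH]/c\ge\sum_{i<j}\sqrt{\lambda_i\lambda_j}E\kappa_iE\kappa_j$, and (\ref{risk}) gives the result.

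\emph{Step 3: $E\Ls$ in case (B).} The terms $2\hat N_i(1-e_i)$ and the alternatives (a) and (b) have expectation $O(m_0)=o(L^2)$. In (c) with $x_j'\le1/R$, we have $O_i\le C\min(h_i^*B_j(R),TW)$. Truncate at $T^2$ as in Lemma \ref{log} and use Lemma \ref{one}(iii). This part then has expectation at most $CR^{1-p_0/2}L^2+O(L)$. Let $O_{ij}$ be $O_i$ restricted to (c) with $x_j'>1/R$, so that $O_{ij}\le CRh_i'h_j'$. Both $Z_{ij}$ and $O_{ij}$ are at most $CTW$. We check the second hypothesis of Lemma \ref{log} for them, using (\ref{good}).

Let $(\alpha,\beta)\in\Q$. At all times $\hat N_i\gtrsim T^{1-\beta}$ and $\hat N_j\gtrsim T^{1-\alpha}$. At $\tau$, therefore, $t_i\mu_i^2$ and $t_j\mu_j^2$ exceed a positive power of $T$. By (\ref{terms}),
\[
|\mu_i\mu_j|Z_{ij}\le\chi_\eta\sqrt{\lambda_j/\lambda_i}\,\sigma_0^2+o(1).
\]
Moreover $O_{ij}=0$, since otherwise $T^{1-\beta}\lesssim O_{ij}\lesssim T^{\alpha+\beta}$.

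Let $(\alpha,\beta)\notin\overline\Q$. We show that $|\mu_i\mu_j|h_ih_j\to0$ uniformly in time. By symmetry assume $\beta\ge\alpha$, and choose $\epsilon\in(0,\beta)$ with $\alpha+2\beta>1+3\epsilon$. Suppose population $j$ is sampled when $T^{2\beta-2\epsilon}\le t_j<T^{2\beta-2\epsilon}+1$. The selection rule gives $t_ia_i\gtrsim t_ja_j\gtrsim T^{\beta-\epsilon}$. By (\ref{good}), either $a_i\lesssim T^{-\alpha}$, or else $\sqrt{t_i}\gtrsim t_ia_i$ and $a_i\lesssim t_i^{-1/2}\lesssim T^{\epsilon-\beta}$. In both cases $\hat N_j\lesssim T^{1-\alpha+\epsilon}$. So $\hat N_j<t_j$, and $j$ is not sampled, a contradiction. Thus $h_j\le\sqrt{t_j}\le CT^{-\epsilon}/|\mu_j|$ at all times, while $h_i\lesssim1/|\mu_i|$.

Apply Lemma \ref{log} in (\ref{stop}), then let $R\to\infty$ and $\eta\to0$. We get $E\Ls\le(2B_B+o(1))cL^2$.

\emph{Step 4: $E[AH]$ in case (B).} At termination, on $E_{ij}\cap\G$,
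\[
AH\ge Ax_ix_j\sim\frac{\sqrt{c_ic_j}\,\sigma_0^2}{|\mu_i\mu_j|}\cdot\frac{N_iN_j}{t_it_j}.
\]
On $E_{ij}$ we have $N_i,N_j\ge T^\epsilon/|\mu_i\mu_j|$ for some $\epsilon>0$. If $t_i>(1+\eta)N_i$, then $\Ls\ge c_i\eta^2N_i/2$. By Step 3, this event contributes $O(T^{-\epsilon}L^2)$ to $E[|\mu_i\mu_j|^{-1};E_{ij}]$, and the same holds for $j$. Let $\eta\to0$ and enlarge the compact sets defining $E_{ij}$. Then $E[AH]\ge(B_B-o(1))cL^2$, and (\ref{risk}) completes the proof.
\end{proof}

\section{The two stage procedure}

From now on we are in case (B). In a $K$ stage design, the sample sizes of each stage depend only on the data of the earlier stages. Let $\Reg_K$ be the infimum of the regret over such designs. Randomized designs are mixtures of nonrandomized ones and may be ignored. Put $\ell=L/3=\frac16\log(1/c)$ and
\[
F_i=\frac{2^{n-1}\lambda_i^{3/2}E\sigma_i^{-1}}{3\,(n-2)!}\prod_{j\ne i}f_j,\qquad
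G_i=2\sigma_0^2f_i\sum_{j\ne i}\sqrt{\lambda_j}\,E\sigma_j\prod_{l\ne i,j}E|\mu_l| .
\]
We use the scheme of \cite{btt12} with a particular first stage.

\begin{description}
\item[Stage one] Take $k_i\sim\{G_i\ell^{\,3-n}/(2F_ic)\}^{1/3}$ observations from population $i$.
\item[Stage two] Compute $\hat N_i$, and bring the sample size to $\max\{k_i,\lfloor\hat N_i-r_i\rfloor\}$.
\end{description}

The next result is the sharp form of their main theorem.

\begin{thm}\label{two}
This design is second order optimal among two stage designs. Both its regret and $\Reg_2$ equal
\[
(3+o(1))\sum_i(F_iG_i^2/4)^{1/3}\;c^{5/6}\ell^{\,n/3}.
\]
\end{thm}

\begin{proof}
The stated $k_i$ asymptotically minimize
\[
\Psi(k)=\sum_i\big(F_ic^{3/2}\ell^{\,n-2}k_i^2+G_ic^{1/2}\ell/k_i\big),
\]
and the minimum is the stated value. We first consider first stage sizes in the interval $I=[T^{2/3}L^{-n},T^{2/3}L^n]$.

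Two estimates are needed. The variables $-\log|\mu_j|$ are independent with tails asymptotic to $2f_je^{-x}$. By repeated convolution, a sum of $n-1$ of them has tail asymptotic to $\prod(2f_j)\,x^{n-2}e^{-x}/(n-2)!$. Condition on $\sigma_i$ and use $E\sigma_i^{-q}<\infty$ for domination. As $u\to0$,
\begin{equation}\label{ball}
\Pr(\sqrt{V_i}\le u)\sim3F_i\lambda_i^{-3/2}\,u\log^{n-2}(1/u).
\end{equation}
Restricting the $\mu_j$, $j\ne i$, to a neighbourhood of zero leaves this unchanged. Restricting $\mu_i$ to a set only restricts $E\sigma_i^{-1}$ to that set. Secondly, for a deterministic sample size,
\begin{equation}\label{ydist}
\Pr(|y_j|\le u)\sim2f_ju\qquad\text{as }u\to0,\ u\sqrt{t_j}\to\infty .
\end{equation}
Indeed $E(y_j-\mu_j)^2=O(1/t_j)$ conditionally on $|y_j|\le u$, and also conditionally on $|\mu_j|\le u$, so Chebyshev's inequality compares the two events.

\emph{Upper bound.} Let $\hat N_i$ and $U_i$ refer to the first stage, and put $k_i'=k_i+r_i$. Since $H\ge0$, conditioning on that stage gives
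\[
\Reg(P)\le\sum_ic_iE\frac{(k_i'-\hat N_i)_+^2}{k_i'}+2\sum_i\sqrt{c_i}\,\big(E\sqrt{U_i}-E\sqrt{V_i}\big)+O(c).
\]
The function $v\mapsto(k_i'-\sqrt{v/c_i})_+^2$ is convex, so Jensen's inequality lets us replace $\hat N_i$ by $N_i$. By (\ref{ball}) and $\int_0^1(1-u)^2du=1/3$, the $i$-th term of the first sum is at most $(1+o(1))F_ic^{3/2}\ell^{n-2}k_i^2$.

Next, $E\sqrt{U_i}=E\sqrt{S_i}\prod_{j\ne i}Ea_j$, and $E\sqrt{S_i}=E\sigma_i+O(1/k_i)$ by Lemma \ref{one}(i). With $t=k_j'$,
\[
0\le Ea_j-E|\mu_j|\le E(a_j-|y_j|)=E\frac{S_j}{t(a_j+|y_j|)}\sim\frac{\sigma_0^2f_j\log t}{2t}.
\]
For the last step put $\omega=\sqrt{\log t}$. The ranges $|y_j|\le\omega/\sqrt t$ and $|y_j|\ge1/\omega$ contribute $O(\omega/t)$. Between them the integrand is asymptotic to $\sigma_0^2/(2t|y_j|)$, and (\ref{ydist}) applies. As $\log t\sim2\ell$, we obtain $\Reg(P)\le(1+o(1))\Psi(k)$.

\emph{Lower bound.} Take any two stage design with first stage sizes $k_i\in I$. Fix a small $\eta>0$ and a large compact interval $J_1\subset\psi'(\Omega)$, and work on the event that all the means lie in $J_1$.

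Let $E_i'$ be the event $|\mu_i|\ge\eta$, $\eta k_i\le N_i\le k_i$. There the $i$-th term of $\Ls$ is at least $c_i(k_i-N_i)^2/k_i$. By (\ref{ball}), the integral of this over $E_i'$ is asymptotic to $F_ic^{3/2}\ell^{n-2}k_i^2$ times a factor which tends to one as $\eta\to0$ and $J_1$ increases.

Let $y_j$ be computed from $k_j$ observations, and let $E_j''$ be the event
\[
T^{-1/3+\eta}\le|y_j|\le T^{-\eta},\qquad|\mu_j/y_j-1|\le\eta,\qquad|\mu_l|\ge\eta\quad(l\ne j).
\]
For $i\ne j$ write $N_i=\nu_i|\mu_j|$. On $E_j''$, the $i$-th term of $\Ls$ is at least
\begin{equation}\label{piece}
(1-O(\eta))\,\frac{c_i\nu_i\sigma_0^2}{k_j|y_j|}\,\min\Big\{\frac1\eta,\ \frac{k_j(t_i/\nu_i-|\mu_j|)^2}{\sigma_0^2}\Big\},
\end{equation}
because $(t-N_i)^2/t$ increases as $t$ moves away from $N_i$. Condition on the first stage and on the $\theta_l$, $l\ne j$. Then $t_i/\nu_i$ is fixed, and $\sqrt{k_j}(\mu_j-y_j)/\sigma_0$ is asymptotically a standard normal variable $Z$. In particular $|\mu_j/y_j-1|\le\eta$ with probability tending to one. By symmetry and unimodality, $E\min\{1/\eta,(Z-z)^2\}$ is least at $z=0$, where it tends to one as $\eta\to0$. By (\ref{ydist}), the integral of $1/|y_j|$ over its range is asymptotic to $2f_j(1/3-2\eta)L$. So the sum of (\ref{piece}) over $i\ne j$ contributes at least $G_jc^{1/2}\ell/k_j$, again up to a factor tending to one.

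All these events lie in a set $\Theta$ as in Theorem \ref{true}. On each of them the minorant used is $o(\theta^2/L)$. For small $c$, the $E_j''$ are disjoint from each other and from the $E_i'$, and different $E_i'$ use different terms of $\Ls$. Theorem \ref{true} therefore gives $\Reg(P)\ge(1-o(1))\Psi(k)$.

It remains to exclude sizes outside $I$. The bound on $E_i'$ holds for any $k_i\in I$ not exceeding the true first stage size, whatever the other sizes are. The bound on $E_j''$ holds likewise for any $k_j\in I$ not less than the true size, by conditioning on the extra observations as well. Using an endpoint of $I$, a size outside $I$ gives a regret at least $c^{5/6}L^{n+1}/C$, which is of larger order than $\min\Psi$.
\end{proof}

For example, take two normal populations with unit variances, standard normal priors and $c_1=c_2$. The best first stage has $k_i\sim\{\log(1/c)/(2c)\}^{1/3}$, and $\Reg_2\sim2^{-2/3}\pi^{-1/2}c^{5/6}\log^{2/3}(1/c)$. The sequential optimum is asymptotic to $c\log^2(1/c)/(24\pi)$.

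\section{The multistage procedure}

Fix $K\ge3$ and put
\[
\zeta=\frac1{2^{2K-3}-1},\qquad\rho=T^\zeta,\qquad d_s=\frac{(1+\zeta)(1-4^{-s})}3,\qquad\delta_s=T^{-d_s}.
\]
Then
\begin{equation}\label{rec}
4d_{s+1}=1+\zeta+d_s,\qquad3d_{K-2}=1-\zeta,\qquad T\delta_{K-2}^2\delta_{K-3}=\rho^3 .
\end{equation}
Equalizing the losses of successive stages is an idea familiar from batched bandits \citep{prcs}; the recursion here is specific to the product.

Let $\sigma_*=\inf\sigma$ if this is positive, and $\sigma_*=1$ otherwise. Put $z_i=\min(|y_i|,y_*)$, $\bar a_i=\min(a_i,y_*)$ and $\hat\sigma_i=\min(\sqrt{S_i},\sigma_*)$. Call population $i$ \emph{resolved} if $z_i\ge L/\sqrt{t_i}$. To \emph{raise} $t_i$ to a value means to take the fewest further observations that make $t_i$ at least that value.

\begin{description}
\item[Stage one] Raise each $t_i$ to $(\rho T)^{1/2}$.
\item[Stages $2,\dots,K-1$] Raise each $t_i$ to $\max(u_i,v_i)$, where
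\[
u_i=(\rho T/\bar a_i)^{1/2},\qquad v_i=\frac{\hat\sigma_i}{2^n\sqrt{c_i}}\prod_{j\ne i}z_j\,1\{j\text{ is resolved}\}.
\]
\item[Stage $K$] Raise each $t_i$ to $\hat N_i$.
\end{description}

\begin{thm}\label{multi}
For every $K\ge3$,
\[
\Reg_K\ge c^{\,1-1/(4^{K-1}-2)+o(1)}.
\]
If $\inf\sigma>0$, or if (\ref{cond}) holds with $1/p+1/q\le1/4$, then equality holds and the design above attains this exponent.
\end{thm}

\begin{proof}
The stated order is $cT^{\zeta+o(1)}$.

\emph{Upper bound.} We have $\bar a_i\ge1/(C\sqrt{t_i})$ and $v_i\le CT$. By induction, $t_i\le CT$ before the last stage. Evaluate everything after stage $K-1$, and use Jensen's inequality as in Theorem \ref{two}. Together with Lemma \ref{one}(i), this gives
\begin{equation}\label{mK}
\frac{\Reg(P)}{Cc}\le1+\sum_iE(t_i-N_i)_++\sum_iE\Big[\hat N_i\min\Big\{1,\frac{\Gamma_i^2}{t_i}+\sum_{j\ne i}x_j\Big\}\Big].
\end{equation}
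The integrands are at most $CTW$, so we may work on $\G$, with $J=[-y_*,y_*]$.

Put $\phi_i=\min(|\mu_i|,y_*)$. After each stage $s<K$, $|z_i-\phi_i|\le CL^{2/3}/\sqrt{t_i}$. So $\bar a_i$ and $\max(\phi_i,t_i^{-1/2})$ agree up to logarithmic factors, and $\bar a_i$ is nonincreasing in $s$ up to such factors. If $i$ is resolved, then $\bar a_i\le Cz_i$ and $z_i\le2\phi_i$. If $i$ is unresolved after stage $s$, then
\begin{equation}\label{unres}
\bar a_i\lesssim t_i^{-1/2}\quad\text{and}\quad\bar a_i\lesssim\delta_s .
\end{equation}
The second bound is clear for $s=1$. For $s>1$ the choice of $u_i$ gives $\bar a_i^{(s)}\lesssim(\bar a_i^{(s-1)}/\rho T)^{1/4}$, where superscripts denote stages. If $i$ was unresolved after stage $s-1$, use induction and (\ref{rec}). Otherwise $\bar a_i^{(s-1)}\lesssim\phi_i\lesssim\bar a_i^{(s)}$, so $\bar a_i^{(s)}\lesssim(\rho T)^{-1/3}\le\delta_s$.

Consider the first sum in (\ref{mK}). The first stage target and all the $u_i$ are at most $\bar u=CL^C(\rho T/\phi_i)^{1/2}$. For $0<\epsilon<1$ we have $E|\mu_j|^{\epsilon-1}<\infty$. Markov's inequality, given $\theta_i$, yields
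\[
E[\bar u;N_i<\bar u]\le CE[\bar u^{2-\epsilon}(T\sigma_i)^{\epsilon-1}]\lesssim\rho T^\epsilon .
\]
Also $v_i>N_i$ implies $\sigma_i<\hat\sigma_i/2$. This is impossible if $\inf\sigma>0$. Otherwise take $p_0=4$ in (\ref{rel}). Since $t_i\ge\sqrt T$, the probability is at most $CE\Gamma_i^{*4}/T=O(1/T)$. As $v_i\le CT$, the first sum is $\lesssim\rho T^\epsilon$.

For the second sum, let primes denote values after stage $K-2$. We claim that, for each $j$,
\begin{equation}\label{claim}
t_j\gtrsim(T/\rho)\,\hat\sigma_j'\prod_{l\ne j}\bar a_l' .
\end{equation}
If every $l\ne j$ is resolved after stage $K-2$, this follows from $t_j\ge v_j$. Otherwise let $l\ne j$ be unresolved. Since $t_j\ge(\rho T/\bar a_j')^{1/2}$ and every $\bar a_k'\le1$, it suffices to show
\[
T\bar a_l'^{\,2}\prod_{k\ne l}\bar a_k'\lesssim\rho^3 .
\]
If $K=3$, or if some $k\ne l$ was unresolved after stage $K-3$, this follows from (\ref{unres}) and (\ref{rec}). In the remaining case $\mu_l$ is near zero, so $\hat\sigma_l$ is bounded below at all stages. The target $v_l$ of stage $K-2$ then gives $\bar a_l'^{\,-2}\gtrsim t_l'\gtrsim T\prod_{k\ne l}\bar a_k'$. This proves (\ref{claim}).

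It follows that $\hat N_j/t_j\lesssim\rho(\sqrt{S_j}/\hat\sigma_j')\prod_{l\ne j}(1+a_l)$. Separating $|\mu_j|\le y_*/2$ from $|\mu_j|>y_*/2$ shows that $h_j\sqrt{S_j}/\hat\sigma_j'\le C(h_j+S_j/\hat\sigma_j')$. Hence
\begin{align*}
\hat N_ix_j\le Ch_ih_j\frac{\hat N_j}{t_j}&\lesssim\rho\,(h_i+\sqrt{S_i})\Big(h_j+\frac{S_j}{\hat\sigma_j'}\Big)\prod_{l\ne i,j}(1+a_l),\\
\frac{\hat N_i\Gamma_i^2}{t_i}&\lesssim\rho\,\frac{\Gamma_i^2\sqrt{S_i}}{\hat\sigma_i'}\prod_{l\ne i}(1+a_l).
\end{align*}
Bound $h$ by $\min(h^*,C\sqrt T)$, which has mean $O(L)$. Bound the other quantities by their suprema, which are integrable because $2/p+2/q<1$. By independence, the second sum in (\ref{mK}) is $\lesssim\rho$. As $\epsilon$ is arbitrary, the upper bound follows.

\emph{Lower bound.} Suppose that $K$ stage designs have regret at most $cT^\xi$ along a sequence $c\to0$, where $0<\xi<\zeta$. Redefine $d_0=(\zeta-\xi)/2$, keep the other $d_s$, and put $d=d_{K-2}$. Then
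\[
0<d_0<\dots<d_{K-2},\qquad4d_{s+1}>1+\xi+d_s,\qquad3d<1-\xi .
\]
Condition $\mu_3,\dots,\mu_n$ to lie in a fixed compact interval not containing zero. Let $Q(\alpha,\beta)$ be the law obtained by also conditioning on $\mu_1\in[T^{-\alpha},2T^{-\alpha}]$ and $\mu_2\in[T^{-\beta},2T^{-\beta}]$. Let $Q_0$ be the law with $\mu_1=\mu_2=0$.

Let $0<\alpha<\beta$ and $\alpha+2\beta\le1-\xi$. The conditioning event has probability of order $T^{-\alpha-\beta}$ and lies in a set $\Theta$. On it, $cLT^{\xi+\alpha+\beta}=o(\theta^2/L)$. Theorem \ref{true} and Markov's inequality show that, with $Q(\alpha,\beta)$-probability tending to one,
\begin{equation}\label{box}
\Ls\le cLT^{\xi+\alpha+\beta}.
\end{equation}
Note that $t_i\le2N_i+\Ls/c_i$. For $0<\alpha\le d$ put $\beta(\alpha)=(1-\xi-\alpha)/2$, which exceeds $d$. With $Q(\alpha,\beta(\alpha))$-probability tending to one, the final size then satisfies
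\begin{equation}\label{size}
t_1\le CLT^{(1+\xi+\alpha)/2}.
\end{equation}

We use the following coupling. Suppose two parameter values differ only in $\mu_1$, in $\mu_2$, or in both, by $O(T^{-u})$ and near zero. Samples of size $o(T^{2u})$ from the populations concerned have Kullback--Leibler divergence $o(1)$. Suppose that, under one of the laws, the first $s$ stages take $o_P(T^{2u})$ observations from these populations. Then the two experiments can be coupled so that the sizes of stages $1,\dots,s+1$ agree with probability tending to one.

We claim that for $s\le K-2$, under $Q_0$, the first $s$ stages take $o_P(T^{2d_s})$ observations from populations 1 and 2. This is trivial for $s=0$. Assume it for some $s<K-2$, and couple $Q_0$ with $Q(d_s,\beta(d_s))$. By (\ref{size}), the first $s+1$ stages take $o_P(T^{2d_{s+1}})$ observations from population 1. Exchanging the two populations completes the induction.

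Now put $\alpha=d_{K-3}$. By the claim and the coupling with $Q_0$, the first $K-2$ stages take $o_P(T^{2d})$ observations from population 2 under $Q(\alpha,\beta(\alpha))$. This law differs from $Q(\alpha,d)$ only in $\mu_2$, by $O(T^{-d})$. Coupling again and using (\ref{size}), the first $K-1$ stages take $o_P(T^{2d})$ observations from population 1 under $Q(\alpha,d)$.

Finally, couple $Q(\alpha,d)$ with the law obtained by adding $T^{-d}$ to $\mu_1$. The final $t_2$ is the same in both experiments with probability tending to one. The two values of $N_2$ differ by at least $T^{1-d}/C$. Since $d>\alpha$, the shifted law is within $o(1)$ of $Q(\alpha,d)$ in total variation, so (\ref{box}) holds in both experiments with $\beta=d$. It gives $t_2\le CT^{1-\alpha}$ and
\[
(t_2-N_2)^2\le t_2\Ls/c_2\le CLT^{1+\xi+d}=o(T^{2-2d}).
\]
The same $t_2$ cannot be this close to both values of $N_2$. This contradiction proves the lower bound.
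\end{proof}

\section{Conclusion}

When the means can vanish, the first order remainder $o(c^{1/2})$ conceals a strict hierarchy. The minimal regret has order $c^{5/6}\log^{n/3}(1/c)$ with two stages and $c\log^2(1/c)$ with no limit on the stages, both with explicit constants. Under the additional condition of Theorem \ref{multi}, it is $c^{13/14+o(1)}$ with three stages, $c^{61/62+o(1)}$ with four, and so on. When the means cannot vanish, the sequential optimum is $(B_A+o(1))c$. We have not determined the best few stage designs in that case, nor the logarithmic factors in Theorem \ref{multi}.

\begin{thebibliography}{99}

\bibitem[Benkamra et al.(2012)]{btt12}
Benkamra, Z., Terbeche, M., Tlemcani, M., 2012. Two stage design for estimating the product of means with cost in the case of the exponential family. arXiv:1202.5325.

\bibitem[Benkamra et al.(2015)]{btt15}
Benkamra, Z., Terbeche, M., Tlemcani, M., 2015. Nearly second order three-stage design for estimating a product of several Bernoulli proportions. J. Statist. Plann. Inference 167, 90--101.

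\bibitem[Bickel and Yahav(1969)]{by}
Bickel, P. J., Yahav, J. A., 1969. On an A.P.O. rule in sequential estimation with quadratic loss. Ann. Math. Statist. 40, 417--426.

\bibitem[Brascamp and Lieb(1976)]{bl}
Brascamp, H. J., Lieb, E. H., 1976. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. J. Funct. Anal. 22, 366--389.

\bibitem[Diaconis and Ylvisaker(1979)]{dy}
Diaconis, P., Ylvisaker, D., 1979. Conjugate priors for exponential families. Ann. Statist. 7, 269--281.

\bibitem[Hardwick and Stout(2002)]{hs}
Hardwick, J., Stout, Q. F., 2002. Optimal few-stage designs. J. Statist. Plann. Inference 104, 121--145.

\bibitem[Lai(1987)]{lai}
Lai, T. L., 1987. Adaptive treatment allocation and the multi-armed bandit problem. Ann. Statist. 15, 1091--1114.

\bibitem[Perchet et al.(2016)]{prcs}
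Perchet, V., Rigollet, P., Chassang, S., Snowberg, E., 2016. Batched bandit problems. Ann. Statist. 44, 660--681.

\bibitem[Rekab(1990)]{r90}
Rekab, K., 1990. Asymptotic optimality of experimental designs in estimating a product of means. J. Appl. Math. Stochastic Anal. 3, 15--25.

\bibitem[Rekab and Tahir(2004)]{rt}
Rekab, K., Tahir, M., 2004. An asymptotic second-order lower bound for the Bayes risk of a sequential procedure. Sequential Anal. 23. doi:10.1081/SQA-200027055.

\bibitem[Skiredj et al.(2026)]{sk}
Skiredj, A., Skiredj, A., El Fallah Seghrouchni, A., 2026. Sequential certification of partially identified product targets: information limits and adaptive sampling. arXiv:2611.07567.

\bibitem[Song(2016)]{song}
Song, X., 2016. First and second order efficiency of sequential designs in a nonlinear situation with applications. Thesis, University of Missouri--Kansas City.

\bibitem[Woodroofe(1981)]{w81}
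Woodroofe, M., 1981. A.P.O. rules are asymptotically non deficient for estimation with squared error loss. Z. Wahrsch. Verw. Gebiete 58, 331--341.

\bibitem[Woodroofe and Hardwick(1990)]{wh}
Woodroofe, M., Hardwick, J., 1990. Sequential allocation for an estimation problem with ethical costs. Ann. Statist. 18, 1358--1377.

\end{thebibliography}
\end{document}
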